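# When Is Cloud-First Optimal? A Sharp Capacity Ratio for a Simple Computation Offloading System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Markovian offloading queue of Jeff and Modiano. A job either goes straight to a cloud with $K>1$ times the local capacity, or first has a fraction $f$ of its work done locally. Load balancing requires $f>1/(K+1)$. Under the stronger assumption $f>1/K$, Jeff and Modiano showed that the optimal policy is *cloud-first*: an idle cloud always receives the next job. We determine when this assumption can be removed. A cloud-first policy minimizes average delay for every $f\in[1/(K+1),1/K]$ and every stable load if and only if $K\ge K^*$, where $K^*\approx1.815$ is the root of an explicit equation. For smaller $K$, with $f$ near $1/(K+1)$ and load near one, a job that finds the system empty should go to the slower local server. We also give explicit examples of this behavior with $fK$ arbitrarily close to one.

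## I. Introduction

### A. Motivation

Suppose a job arrives at an empty offloading system. The cloud is faster than the local server, and local preprocessing increases the job's mean processing time. Offloading the job seems clearly right.

Jeff and Modiano [1] confirm this when $f>1/K$, and their switch-type characterization of the optimal policy builds on it. Their model only requires $f>1/(K+1)$. They adopt the stronger condition to simplify the analysis, noting that the two are close for large $K$. We ask whether the cloud-first property survives between the two conditions.

### B. Contributions

We show that the answer depends on a sharp capacity ratio $K^*\approx1.815$. If $K\ge K^*$, a cloud-first policy minimizes average delay throughout the omitted range of $f$, at every stable load. If $1<K<K^*$, every cloud-first policy is suboptimal when $f$ is near $1/(K+1)$ and the load is near one. This failure occurs both for average delay and for small discount rates.

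We also show that the condition $fK>1$ cannot be replaced by $fK>1-\epsilon$ for any $\epsilon>0$. One explicit system in which cloud-first fails has $K=1.05$, $f=0.7$ and load $0.95$.

### C. Related work

For two heterogeneous parallel servers, the optimal policy uses the faster server whenever it can [2], [3]. Wang et al. [4] recently established the threshold structure for one fast and two identical slow servers, and the fast server again comes first. The closest work is [1], which extends this principle to partial offloading under discounted cost when $f>1/K$. Its sequel [5] treats static randomized assignment.

Our comparisons use the dummy-job and early-assignment couplings of [1], [3]. Between the two conditions on $f$, we also need quantitative information about the value function. We obtain it from the boundary value method of Fayolle and Iasnogorodski [6], which Resing and Örmeci [7] applied to the stationary law of a tandem queue with coupled processors. Here the method is applied to marginal costs, at parameters where the two service modes tie.

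**Paper Structure.** Section II describes the model. Section III states the results and gives the main argument. Section IV concludes, and the appendices contain the supporting proofs.

## II. System Model

### A. Operational Regime

We use the model of [1]. Jobs join a base queue as a Poisson process of rate $\lambda$. Each is eventually and irrevocably assigned one of two modes, with independent exponential service times.

- **SM1:** service at the cloud at rate $K\mu_0$.
- **SM2:** local service at rate $\mu_0/f$, then service at the cloud at rate $K\mu_0/(1-f)$.

The local server holds at most one job. The cloud holds at most one SM1 job and gives preemptive priority to SM2 jobs.

Choose the time unit so that the SM2 cloud rate is $1$. The SM1 rate, the local rate and the total capacity become

$$b=1-f,\qquad a=\frac{b}{Kf},\qquad \lambda_c=b+af .$$

The load is $\rho=\lambda/\lambda_c<1$. Throughout, $1/(K+1)\le f\le 1/K$, or equivalently $b\le a\le1$. In the proofs we allow $K=1$. Note that

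$$b=\frac{Ka}{1+Ka},\qquad a\le\lambda_c=1-f(1-a)\le\min\{1,2b\}.$$

### B. State and admissible controls

A state $s=(n,i,j,k)$ counts base jobs, local jobs, cloud SM1 jobs and cloud SM2 jobs. We call these types $B,L,C,P$, with unit vectors $e_B,e_L,e_C,e_P$. Put $x=n+i+j$ and $|s|=x+k$.

The assignments are $U_1s=s-e_B+e_C$ and $U_2s=s-e_B+e_L$. Each is admissible when $n\ge1$ and its slot is free. They may be made in immediate succession, and idling is always admissible.

An SM1 assignment made while $k>0$ can be postponed at no cost. We therefore use optimal policies that assign SM1 only when $k=0$.

### C. Dynamic Programming Formulation

The cost rate is $|s|$, so by Little's law average cost is proportional to average delay. Let $V_\beta$ be the value function at discount rate $\beta$. It is nondecreasing in $s$ (Section III-A).

Under a non-idling policy, $fx^2+b(x+k)^2$ has drift at most $-2|s|/A+O(1)$, where

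$$A=\max\Big\{\frac1{\lambda_c-\lambda},\ \frac1{b(1-\lambda)}\Big\}.$$

Hence $0\le V_\beta(s)-V_\beta(0)=O(1+|s|^2)$, uniformly in $\beta$ and locally uniformly in the parameters.

We use the vanishing-discount method [8]. Take any sequence $\beta\to0$, along which the parameters may vary provided they converge to a point of our regime. Along a subsequence, $\beta V_\beta(0)$, $V_\beta-V_\beta(0)$ and the optimal policies converge pointwise. We call the limit $(g,V,\pi)$ a *limit solution*. With $Q$ the generator of arrivals and completions,

$$g\le |s|+QV(s),\qquad V(s)\le V(U_1s),\qquad V(s)\le V(U_2s) \tag{1}$$

for the admissible actions, with equality for the action $\pi(s)$.

When the parameters are held fixed, Abel's theorem shows that no policy has average cost below $g$. Since $V\ge0$, any policy whose actions attain equality in (1) has average cost at most $g$.

Write $v=V(e_B)$ and $v_\theta=V(e_\theta)$ for $\theta=L,C,P$. Let $M(s)=V(s+e_B)-V(s)$. Idling is forced at $0,e_C,e_L$, so

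$$g=\lambda v,\qquad \lambda M(e_C)=g-1+bv_C,\qquad \lambda M(e_L)=g-1+a(v_L-v_P). \tag{2}$$

### D. Special Policies

**Definition 1 (Cloud-first policy [1]).** A stationary policy is *cloud-first* if it assigns SM1 whenever $n\ge1$ and $j=k=0$. We say that *cloud-first fails* if no such policy minimizes average delay, and none is discount-optimal for any sufficiently small $\beta$.

**Definition 2 (Tie).** Put $\delta=v_L-v_C$. A *tie* is a limit solution with $\delta=0$.

## III. Analysis

### A. Coupling Framework

We drive two systems with common Poisson clocks of rates $\lambda$, $a$ and $1$, for arrivals, the local server and the cloud. Each cloud tick is *marked* with probability $b$. A cloud tick completes an SM2 job if $k>0$. Otherwise a marked tick completes the SM1 job, if there is one.

The *leader* $s_t$ uses $\pi$. The *follower* $s'_t$ copies its assignments unless we say otherwise. By (1),

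$$V(s'_t)-V(s_t)+\int_0^t(|s'_r|-|s_r|)\,dr$$

is a submartingale. The discounted analogue holds for $V_\beta$.

If the leader has one extra job, this remains true until the systems merge, although the job may change type. In particular, type $P$ becomes type $C$ when a marked tick finds the smaller system serving an SM1 job. Thus $V_\beta$ and $V$ are nondecreasing.

Optional stopping is justified as follows. In Lemma 1, the differences have a fixed sign, or we stop within an SM2 busy period of the cloud, which has all moments. After Lemmas 1 and 2, the differences are $O(1+|s|)$, and the leader's cost until it empties has finite mean. We also use that a function with $O(1+|s|)$ jumps has zero mean drift under a stationary law of finite mean.

### B. Main Result

Define

$$I(\gamma)=\frac1{4\pi}\int_0^{\sqrt3}\frac{(3-t^2)^3\,dt}{(1+t^2)^2(1+\gamma^2t^2)},\qquad \eta_0(K)=\frac{K+1}{K+2}\,I\Big(\frac K{K+2}\Big).$$

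Direct integration gives $I(0)=m_0$ and $-m_1\le dI/d(\gamma^2)\le0$, where

$$m_0=\frac{9\sqrt3}{2\pi}-\frac43=1.1476\ldots,\qquad m_1=\frac{20}3-\frac{117\sqrt3}{10\pi}=0.2161\ldots$$

Hence $K-1-\eta_0(K)$ is strictly increasing, negative at $1.81$ and positive at $2$. Let $K^*\approx1.815$ be its zero:

$$K^*=1+\eta_0(K^*).$$

**Theorem 1.**

*(a) If $K\ge K^*$, then for every $f\in[\frac1{K+1},\frac1K]$ and $\rho\in(0,1)$, some cloud-first policy minimizes average delay.*

*(b) If $1<K<K^*$, there is $\epsilon>0$ such that cloud-first fails whenever $0\le f-\frac1{K+1}<\epsilon$ and $1-\epsilon<\rho<1$.*

**Theorem 2.** *Cloud-first fails whenever $\frac12\le f<1$, $\rho<1$ and*

$$1<K<1+\frac{1-f-2(1-\rho)}{(3-2f)(5-4f)}.$$

The guarantee in [1] applies when $K-1>(1-f)/f$. For loads close to one, Theorem 2 matches this boundary to first order as $f\to1$.

*Proof of Theorems 1 and 2.* We use Propositions 1–4 below. By Proposition 2, $\delta$ keeps its sign along any parameter path without ties.

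For Theorem 1(a), raise the arrival rate from $0$ to $\lambda$. At rate $0$, (1) gives $\delta=1+1/a-1/b=f(K-1)/b>0$. Proposition 4 excludes ties, so $\delta>0$ at the end of the path. Take a limit solution there with fixed parameters. By Proposition 1(c), SM1 attains equality in (1) whenever the cloud is empty and a job waits.

For the other claims, raise the capacity ratio from $1$ to $K$. Hold $a,\rho$ fixed for Theorem 1(b), noting that $a\to1$ as $f\downarrow1/(K+1)$. Hold $f,\rho$ fixed for Theorem 2. Both paths satisfy $b\le a\le1$, and Proposition 3 excludes ties on them. At ratio $1$, Proposition 1(b) gives $\delta\le0$. Hence $\delta<0$ throughout, and Propositions 1(a) and 2 show that cloud-first fails. ∎

To see why failure is possible, consider a lone job. The cloud removes its work $K$ times faster than the local server does. However, work done locally frees cloud time later, when other jobs may have arrived and that time is worth more. Local processing wins when this increase in value exceeds the factor $K$.

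### C. Reduction to the Lone-Job Decision

Put $X(0)=v_C$, and for $m\ge1$ put

$$X(m)=V(m-1,1,1,0)-V(m-1,1,0,0).$$

Let $D(s)=V(U_1s)-V(s)\ge0$ be the loss from assigning SM1, and let $\bar D=\sup_{n\ge1,\,i}D(n,i,0,0)$. The next three results hold for every limit solution with $\lambda>0$. They are proved in Appendix A.

**Lemma 1.**

*(a) $M(s)\ge v$ for all $s$, and $\pi$ never idles at $(n,0,0,0)$ with $n\ge1$.*

*(b) $V(s+e_C)-V(s+e_P)\ge fv$ whenever $j=0$, and $bv_C\ge1$.*

*(c) $X(m)\ge v+\frac{m-1}{a+b}$ for $m\ge1$, and $(\lambda+a)(X(1)-v)\ge av-1-a$.*

*(d) $v\ge bA$.*

**Lemma 2.** *Let $H=\max\{A,v_L,v_C\}$. Adding one job of any type to $s$ increases $V$ by at most $H+A|s|$. Moreover, for $k\ge1$,*

$$V(e_C+(k-1)e_P)-V(ke_P)\le f(H+\lambda Ak). \tag{3}$$

**Proposition 1.**

*(a) If $\delta<0$, no cloud-first policy minimizes average delay.*

*(b) If $\delta\ge0$, then $\delta\le f(K-1)v$, and $V(U_2s)\le V(s)+\delta$ wherever SM2 is admissible.*

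*(c) If $\delta\ge0$ and $K\ge1.8$, then $\bar D=0$.*

**Proposition 2.** *On a compact parameter path without ties, $\delta$ has the same sign for all limit solutions. This is also the sign of $V_\beta(e_L)-V_\beta(e_C)$ for all small $\beta$.*

*Proof.* The discounted difference is continuous in $\beta$ and the parameters. Zeros on the path with arbitrarily small $\beta$ would produce a tie. So it has constant sign on the connected set $(0,\beta_0)\times\text{path}$ for some $\beta_0>0$. Its limits are nonzero and inherit that sign. ∎

### D. Marginal Costs at a Tie

At a tie, Proposition 1(b) shows that it is always optimal to feed the local server. The marginal costs are then governed by an ordinary tandem queue.

Let $(m,k)$ be the tandem queue with arrival rate $\lambda$ and service rates $a$ and $1$. Let $T$ be the first time that $k=0$, and put $\tau(m,k)=\mathbb E_{m,k}T$. Call $p$ *harmonic* if it has zero drift for this chain wherever $k\ge1$. Define

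$$\mathcal Bp(m)=\lambda p(m+1,0)-bp(m,0)-a\mathbf 1_{m\ge1}\big[p(m,0)-bp(m-1,1)\big].$$

The three lemmas of this subsection are proved in Appendix B.

**Lemma 3.** *At a tie, let $p(m,k)=\mathbb E_{m,k}X(m_T)$ and $D_m=D(m,0,0,0)$, with $D_0=\tau(-1,1)=0$. Then $p$ is harmonic, $p(0,0)=v$, $fp(0,1)=v_C-v_P$, and*

$$\mathcal Bp(m)=\lambda v-(m+1)-a\tau(m-1,1)+\lambda D_{m+1}-aD_m. \tag{4}$$

*Moreover, $p(0,1)\le Kv$, with equality if $\bar D=0$.*

We next recover $p(0,1)$ from $\mathcal Bp$. Put $\Lambda=1+\lambda+a$ and

$$Z=\{z\ge1:\ z(\Lambda-z)^2\le4\lambda a\}.$$

For $z\in Z$, let $u$ be the root of $u^2-(\Lambda-z)u+\lambda a/z=0$ with $\operatorname{Im}u\ge0$. Set

$$N=z-a-b+b\bar u,\qquad \xi=-\arg N\in[0,\pi],\qquad \psi(z)=z(\Lambda-z)+\frac{\lambda a}z,$$

$$\eta=\frac1{\pi b\lambda a}\int_Z\xi\,|\psi'(z)|\,dz .$$

**Lemma 4.** *Suppose $0<\lambda<\lambda_c$, or $\lambda=a=1$. There is a positive measure $\nu$ on $Z$ such that every harmonic $p$ of at most linear growth satisfies*

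$$p(0,1)=\eta\,p(0,0)+\int_Z\sum_{m\ge0}\mathcal Bp(m)\Big(\frac\lambda z\Big)^m\frac{\nu(dz)}{z-a}. \tag{5}$$

*If also $p(\cdot,0)=0$, then $p(0,1)=0$. When $\lambda<\lambda_c$, the moments $J_l=\int(\frac z{z-\lambda})^l\frac{\nu(dz)}{z-a}$ satisfy*

$$\eta=1-afJ_0+(\lambda_c-\lambda)J_1,\qquad \lambda J_1+(1-\lambda_c)(J_2-J_1)\le1. \tag{6}$$

From now on we write

$$y=1-\lambda,\quad \alpha=1-\lambda_c,\quad \varepsilon=\lambda_c-\lambda=y-\alpha,\quad f_0=\tfrac1{K+1},\quad b_0=\tfrac K{K+1}.$$

Then $af=f_0(1-\alpha)$ and $b=b_0(1-\alpha)$.

**Lemma 5.** *If $\lambda=a=1$, then $\eta=\eta_0(K)$. If $1.81\le K\le2$, $\lambda<\lambda_c$ and $y\le0.07$, then*

$$\eta\le\eta_0(K)+1.18\,\varepsilon+0.86\,\alpha .$$

### E. Excluding Ties Below $K^*$

**Proposition 3.**

*(a) For each $K_1<K^*$ there is $\epsilon>0$ such that no tie has $K\le K_1$ and $a,\rho>1-\epsilon$.*

*(b) Every tie satisfies $K\ge1+\dfrac{b-2(1-\rho)}{(1+2b)(1+4b)}$.*

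*Proof.* (a) Otherwise there are ties with $\lambda,a\to1$ whose capacity ratios converge to some $K\le K_1$. By Lemma 1(d), $v\ge1/(1-\lambda)\to\infty$ and $H\le v/b$. Consequently

$$p(m,k)\le \frac vb(m+k+1),\qquad \tau(m,k)\le\frac{m+k}{1-\lambda}\le v(m+k),\qquad D_m\le X(m-1).$$

Along a subsequence, $p/v$, $\tau/v$ and $D_m/v$ therefore converge to nonnegative limits $p^*$, $\tau^*$ and $D^*_m$ of at most linear growth. The first two are harmonic for $\lambda=a=1$.

Lemma 4 gives $\tau^*(0,1)=0$, and harmonicity then gives $\tau^*(m,1)=0$ for all $m$. Thus (4) becomes

$$\mathcal Bp^*(m)=1+D^*_{m+1}-D^*_m .$$

The $D^*$ terms contribute $(z-1)\sum_mD^*_mz^{-m}\ge0$ to the sum in (5). The constant term contributes exactly $1$ to the integral, as we see by applying (5) to the harmonic function $m+k$, for which $\mathcal B(m+k)=1$. Hence

$$K\ge p^*(0,1)\ge\eta_0(K)+1,$$

which contradicts $K<K^*$.

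(b) We have $X(m)\ge v$ for all $m$. At a tie, (2) also gives $X(1)\ge M(e_C)=v+(bv-1)/\lambda$. From $(0,1)$, an arrival followed by a cloud completion gives $m_T=1$. This has probability $\lambda/((1+\lambda)\Lambda)$. By Lemma 3,

$$K\ge\frac{p(0,1)}v\ge1+\frac{b-1/v}{(1+\lambda)\Lambda}.$$

Finally, $\lambda,a\le2b$, and Lemma 1(d) gives $1/v\le(\lambda_c-\lambda)/b\le2(1-\rho)$. ∎

### F. Excluding Ties Above $K^*$

**Proposition 4.** *No tie has $K\ge K^*$.*

*Proof.* Suppose there is one. Then $\bar D=0$ by Proposition 1(c). Lemmas 3 and 4 give

$$K\le\eta+\lambda J_1-J_2/v. \tag{7}$$

**Step 1: an upper bound on $v$.** We claim that $1/v\ge b_1\varepsilon$, where $b_1=0.94\,b_0$ if $K<2$ and $\frac17<y<0.19$, and $b_1=b_0$ otherwise.

Since $1/A\ge b_0\varepsilon$, we may assume $v>A$. Then $H=v$, and (3) gives $Kv\le v+\lambda A$. Hence $K<2$, $y<0.19$ and $1/v\ge0.81/(\lambda A)$. This proves the claim for $y>\frac17$.

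For $y\le\frac17$, add to the tandem queue the transitions $(m,0)\to(m-1,0)$, $m\ge1$, at rate $b$. For this chain, $fm(m+1)+b(m+k)(m+k+1)$ has drift $2(\lambda-\varepsilon m-byk)$. In stationarity, therefore,

$$\varepsilon\,\mathbb E(m+k)=\lambda+f(a-\lambda)\,\mathbb Ek\le\lambda+af\lambda .$$

For $\lambda<a$, the inequality holds because the chain is dominated by the ordinary tandem queue, so $\mathbb Ek\le\lambda/(1-\lambda)$.

Since $\bar D=0$, the function $V(m,0,1,k)$ has drift at least $g-1-m-k$ for this chain. Hence $g\le1+\mathbb E(m+k)$, and $\varepsilon\lambda v\le1+f_0\lambda$. For $K\le2$ and $\lambda\ge\frac67$ we have $\lambda/(1+f_0\lambda)\ge b_0$, which proves the claim.

**Step 2: the tie has $\lambda$ close to $1$.** Let $r=J_0/J_1$. Since $z\ge1$ on $Z$, we have $y\le r<1$. Cauchy–Schwarz and (6) give

$$J_2\ge J_1/r,\qquad J_1\le(\lambda-\alpha+\alpha/r)^{-1}. \tag{8}$$

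By (6) and (7), $K-1\le J_1(\lambda_c-afr-b_1\varepsilon/r)$. Using (8) and rearranging,

$$f_0r+\frac{b_1y}r+\alpha\Big[\frac{K-1-b_1}r+2-K-f_0r\Big]\le1-(K-1)\lambda .$$

The bracket is at least $b_0-b_1\ge0$, because $K-1>b_0$. Thus

$$f_0r+b_1y/r\le1-(K-1)\lambda. \tag{9}$$

This is impossible in each of the following cases.

- If $K\ge2$, the left side exceeds $y$, while the right side is at most $y$.
- If $K<2$ and $y\ge1/K$, the left side decreases in $r$, so it is at least $1-b_0\lambda$.
- If $K<2$ and $0.07\le y\le0.56$, the left side is at least $2\sqrt{f_0b_1y}$ and the right side is at most $0.19+0.81y$. The former is larger, since $f_0b_0\ge\frac29$. By concavity it suffices to check $y=0.07,\ 0.56$ with $b_1=b_0$, and $y=\frac17,\ 0.19$ with $b_1=0.94\,b_0$.

Hence $K<2$ and $y<0.07$.

**Step 3: conclusion.** The left side of (9) now increases for $r\ge0.534$. At $r=0.534$ it already violates (9), because $(2-K)(K+1)<0.534<b_0$. So $1/r>1.87$ and $b_0/r>1.2$. By (7), (8) and Lemma 5,

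$$K\le\eta+\frac{\lambda-1.2\,\varepsilon}{\lambda+0.87\,\alpha}\le\eta+1-1.2\,\varepsilon-0.87\,\alpha<1+\eta_0(K).$$

This contradicts $K\ge K^*$. ∎

## IV. Conclusion

For average delay, the cloud-first property extends to the whole range $1/(K+1)\le f\le1/K$, at all stable loads, exactly when $K\ge K^*\approx1.815$. Below this ratio it can be optimal to leave the faster server idle and send a lone job along the slower route.

We have not proved Theorem 1(a) for discounted cost, and we have not treated $f<1/(K+1)$. For a given $K<K^*$, it also remains to determine the exact set of pairs $(f,\rho)$ at which cloud-first fails.

## References

[1] D. Jeff and E. Modiano, "Optimal service mode assignment in a simple computation offloading system: Extended version," arXiv:2509.18356, 2025.

[2] W. Lin and P. R. Kumar, "Optimal control of a queueing system with two heterogeneous servers," *IEEE Trans. Automat. Control*, vol. 29, 1984.

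[3] J. Walrand, "A note on 'Optimal control of a queuing system with two heterogeneous servers'," *Systems Control Lett.*, vol. 4, 1984.

[4] W. Wang, T. Ameen, Y. Chen, Y. Hong, J. Nichols and M. Zurek, "Optimality of a threshold policy for a queueing system with one fast server and two identical slow servers," arXiv:2607.22580, 2026.

[5] D. Jeff and E. Modiano, "Delay optimization in a simple offloading system: Extended version," arXiv:2512.13810, 2025.

[6] G. Fayolle and R. Iasnogorodski, "Two coupled processors: The reduction to a Riemann–Hilbert problem," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[7] J. Resing and L. Örmeci, "A tandem queueing model with coupled processors," *Oper. Res. Lett.*, vol. 31, 2003.

[8] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, 1989.

[9] N. I. Muskhelishvili, *Singular Integral Equations*. Noordhoff, 1953.

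## Appendix A: Proofs Supporting Section III-C

### 1) Proof of Lemma 1

Let $s=(0,0,j,k)$, with $k\ge1$, lead $s-e_P$. The extra job survives until the leader's $k$ reaches $0$, which takes mean time at least $k$. If $j=1$, then with probability $b$ it becomes type $C$ and survives a further mean time of at least $1/b$. Thus $V(s)-V(s-e_P)\ge|s|$, and likewise $bv_C\ge1$. Equality in (1) now gives $M(0,0,j,k)\ge v$ for all $j,k$.

Put $\underline v=\min\{v,X(1)\}$. Let $s+e_B$ lead $s$, keep the extra job last in the base queue, and stop at the time $T'$ when it is assigned. Then either the follower is in a state $(0,0,j,k)$, or it is in $e_L$ and the assignment is SM1. Hence

$$M(s)\ge\underline v+\mathbb ET'. \tag{10}$$

Next let $s+e_C$ lead $s+e_P$ until the follower's $k$ reaches $0$. If the last tick is marked, the systems merge. Otherwise the leader has an extra type $C$ job. By (1) and (10), $V(s+e_C)-V(s+e_P)\ge f\underline v$.

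By (1), $X(1)\ge M(e_L)$ and $X(1)\ge M(e_C)-\delta$. Weight these by $\lambda$ and $a$, and use (2), which also gives $M(e_C)\ge v+bv-1$. We obtain

$$(\lambda+a)(X(1)-v)\ge a\underline v-1-a. \tag{11}$$

Subtracting the equalities (1) at $e_L+e_C$ and $e_L$ gives

$$(\lambda+a+b)X(1)=1+\lambda X(2)+a[V(e_P+e_C)-v_P]\ge1+\lambda\underline v+a(1+\underline v).$$

The bracket was bounded by coupling until the first cloud tick. If $X(1)<v$, this gives $a\underline v\ge b\underline v\ge1+a$, contradicting (11). So $\underline v=v$.

Idling at $(n,0,0,0)$ would now give $g=n+\lambda M>g$. This proves (a) and (b). The leader $(m,1,0,0)$ needs $m-1$ local or SM1 completions before it can assign its last base job, and these occur at total rate at most $a+b$. So (10) and (11) give (c).

By (a) and Foster's criterion applied to $V$, the chain under $\pi$ reaches the empty state at finite mean cost, and its stationary mean of $|s|$ is at most $g$. The process $|s|$ has drift at least $\lambda-1$, and its squared jumps have mean rate $2\lambda$. Since $|s|^2$ has zero mean drift, $g\ge\lambda/(1-\lambda)$.

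Similarly, $x+bk\le|s|$ has drift at least $\lambda-\lambda_c$. Its squared jumps have mean rate at least $\lambda(1+f^2+b^2)\ge2\lambda b$. Hence $g\ge\lambda b/(\lambda_c-\lambda)$, which completes (d). ∎

### 2) Proof of Lemma 2

We prove the first claim for the discounted problems defining the limit solution, with the corresponding $H$, and pass to the limit. By Lemma 1(a), their policies eventually do not idle at $(n,0,0,0)$ for $1\le n\le K+1$.

Let the smaller system lead. In terms of its state, give the follower's extra job the potential

$$\Phi_B=\Phi_L=A(x+bk)+H,\qquad \Phi_C=A(x+k)+H,\qquad \Phi_P=b\,\Phi_C .$$

If the leader fills a slot in which the follower holds the extra job, relabel one of the follower's base jobs as extra. After the leader's decision, an extra base job goes to the cloud if the cloud is empty, and otherwise to the local server if that is free. These changes preserve the potential, since SM1 assignments occur only at $k=0$.

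Stop when the systems merge, or when the leader is empty and the extra job has type $L$ or $C$. In the latter case the remaining difference is at most $H$. Before stopping, the potential has the following drift.

| Type | Leader's state | Drift at most |
|---|---|---|
| $B$ | both servers busy | $A(\lambda-\lambda_c)$ |
| $L$ | cloud busy | $A(\lambda-b)-afH$ |
| $L$ | cloud empty, so $x\ge K$ | $A\lambda-af(Ax+H)$ |
| $C$ | $k>0$ | $A(\lambda-1)$ |
| $C$ | $k=0$, $x\ge1$ | $A\lambda-b(Ax+H)$ |
| $P$ | any | $bA(\lambda-1)$ |

For type $P$ at $k=0$, a cloud tick merges the systems if $j=0$. If $j=1$, it leaves expected potential $b(A(x-1)+H)$.

Every entry is at most $-1$, because $H\ge A$ and $2b\ge\lambda_c$. So the initial potential bounds the cost of the extra job.

For (3), let $ke_P$ lead until the time $T$ when its cloud empties. With probability $b$ the systems then merge, and otherwise the follower has one extra job. The mark is independent of the leader's path, and $\mathbb E|s_T|=k-(1-\lambda)\mathbb ET\le\lambda k$. ∎

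### 3) Proof of Proposition 1

**Part (a).** A cloud-first policy of finite average cost is positive recurrent, and is empty with some probability $q>0$. At each arrival to the empty system, its assignment raises $V$ by $v_C-v\ge|\delta|$. Averaging (1) shows that its cost is at least $g+\lambda q|\delta|$.

For the rest of the proof, $\delta\ge0$. Thus $v=v_C$ and $D(e_B)=0$.

**A state of largest loss.** If $D(n,0,0,0)>0$, then $\pi$ assigns SM2 there, and so $D(n,0,0,0)\le D(n-1,1,0,0)$. If $\pi$ idles at $s=(n,1,0,0)$, the equalities (1) at $s$ and $U_1s$ give

$$bX(n)=\lambda[D(s+e_B)-D(s)]+a[D(n,0,0,1)-D(s)]. \tag{12}$$

Let $(n,0,0,1)$ lead its image under $U_1$ until the time $T$ when $k=0$. If the leader sends its last base job to the local server, the follower has no job to send. It sends the next arrival instead, which restores the relation between the systems.

Let $G$ be the event that the leader's $n+i$ reaches $0$ before $T$. On $G$ we stop at that moment, when the leader is $\kappa e_P$ for some $\kappa\ge2$ and the follower is $e_C+(\kappa-1)e_P$. By (3),

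$$D(n,0,0,1)\le\mathbb E[D(s_T);G^c]+f\,\mathbb E[H+\lambda A\kappa;G]. \tag{13}$$

Here we set $D(e_L)=0$, since the difference in that state is $-\delta\le0$.

Until $T$, the process $\chi(k)=\sum_{l=0}^{k-1}a^{-l}$ is a supermartingale starting at $1$. Also $\chi(k)\ge k(1+a)/(2a)$ for $k\ge2$. Therefore

$$2\,\mathbb P(G)\le\mathbb E[\kappa;G]\le\frac{2a}{1+a}\le1. \tag{14}$$

By Lemma 1(c), $bX(n)\ge af(H+A)$ for all large $n$. For those $n$, (12)–(14) give

$$(\lambda+a)D(s)\le\lambda D(s+e_B)+a\,\mathbb E[D(s_T);G^c].$$

Iterating along the leader's path bounds $D$ by its maximum over the finitely many remaining states. So if $\bar D>0$, it is attained at some $(n,1,0,0)$ where $\pi$ idles. There, Lemma 1(a), (12) and (13) give

$$X(n)\ge v+\bar D,\qquad KX(n)\le\mathbb E\big[H+\lambda A\kappa-\bar D/f;\,G\big]. \tag{15}$$

**Part (b).** Put $h=(b\bar D-fv)^+$. We first show that

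$$V(s+e_P)\le V(s+e_\theta)+h\qquad(\theta=B,L). \tag{16}$$

Let $s+e_\theta$ lead. If the distinguished job completes local service, the systems merge. If it is assigned SM1, Lemma 1(b) applies. Otherwise stop at the first cloud tick that finds the leader with $k=0$.

If $j=0$, the follower then has one job fewer. If $j=1$, the leader's value minus the follower's is at least $v$ after an unmarked tick, and at least $-\bar D$ after a marked one. Its mean is at least $-h$, which proves (16).

Next let $s$ lead $U_2s$. Stop when the leader assigns SM2, the local clock ticks, or the leader reaches $e_B$. The respective differences are $0$, at most $h$, and $\delta$. Hence

$$V(U_2s)\le V(s)+\max\{\delta,h\}. \tag{17}$$

If $\delta\ge h$, then (17) at $s=e_B+e_C$ gives $M(e_L)\le M(e_C)$. By (2) and Lemma 1(b), $a(\delta+fv)\le bv$, that is, $\delta\le f(K-1)v$.

It remains to show that $h=0$. Suppose $h>0$, and put $Y=v+\bar D$. Then $Y>v/b\ge A$ and $\bar D/f>Y$. Since $\delta\le\max\{h,f(K-1)v\}$, we also have $H\le Y+(K-1)v$. Now (14) and (15) give

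$$KY\le KX(n)\le(K-1)v+\lambda A<KY,$$

a contradiction.

**Part (c).** Suppose $\bar D>0$, and take $n$ as in (15). By part (b) and Lemma 1(d),

$$H\le\max\{v/b,\ (b+fK)v\},\qquad \lambda A\le(v-1)/b .$$

Put

$$c=\frac a{Kb(1+a)}=\frac1{Kb+K^2f}\le\frac{K+1}{2K^2}.$$

By (14) and (15), $X(n)\le cb(H+2\lambda A)$. If $K\ge2.4$, then $c$ and $b/K$ are below $0.3$. Hence $X(n)\le(\max\{c,b/K\}+2c)v<v$, a contradiction.

Now let $1.8\le K<2.4$. Then $K\le2+1/K\le1+1/b$, so $b+fK\le1/b$. Thus

$$X(n)\le c(3v-2). \tag{18}$$

On the other hand, we claim that

$$X(n)\ge v+\frac{(bv-1.6)^+}{1+a}. \tag{19}$$

We may assume $bv>1.6$. For $n=1$, use Lemma 1(c) and $av-1-a\ge bv-2+1/K$. For $n\ge2$, the equality (1) at $(n-2,1,1,0)$ and (16) with $h=0$ give

$$\lambda X(n)\ge\lambda v-n+bX(n-1).$$

Add $aX(n)$ to both sides and apply Lemma 1(c) twice on the right. This gives $(\lambda+a)(X(n)-v)\ge bv-1-b/(a+b)\ge bv-1.5$, proving (19).

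Finally, regard the right sides of (18) and (19) as functions of $v$. That of (19) is strictly larger at $v=0$. It is also strictly larger at $v=1.6/b$, because $1/c\ge3.24-1.44b$ gives $(3-1/c)v\le1.92<2$. Beyond that point it has the larger slope, because

$$(1+a)(3c-1)=\frac3{K^2}+\frac{3a}K-1-a\le\frac{2a}3-\frac2{27}<\frac{9a}{14}\le b.$$

So (18) and (19) are incompatible. ∎

## Appendix B: Proofs Supporting Section III-D

### 1) Proof of Lemma 3

Put $W(m,k)=V(m,0,1,k)$ and $F(m,k)=V(m,0,0,k)$. At a tie, $V(U_2s)=V(s)$. Hence $X(m)=W(m,0)-F(m,0)$ and $D_m=W(m-1,0)-F(m,0)$.

Set $W(m,-1)=W(m,0)-bX(m)$. Then (1) says that $W$ has tandem drift $g-(m+k+1)$ for every $k\ge0$, where at $k=0$ we allow the step to $k=-1$. So $W(m,k)-W(m,k-1)$ has drift $-1$ for $k\ge1$ and equals $bX(m)$ at $k=0$. It therefore equals $\tau+bp$, and

$$W(m+1,0)-W(m,0)=X(m+1)-D_{m+1},$$

$$W(m-1,1)-W(m,0)=(\tau+bp)(m-1,1)-X(m)+D_m .$$

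Substituting these into the drift equation at $k=0$ gives (4).

Couple $e_C$ and $e_P$ as in Lemma 1, with both systems always feeding the local server. Both then act optimally, so $v_C-v_P=fp(0,1)$. Also $M(e_C)-M(e_L)=D_2$. Hence (2) gives $af(Kv-p(0,1))=\lambda D_2$. ∎

### 2) Proof of Lemma 4

**The contour.** The set $Z$ is an interval. The root $u(z)$ is positive at its left endpoint and negative at its right endpoint. The arcs $u(z)$ and $\bar u(z)$ bound a domain $\Omega$ that contains $0$ and lies in the unit disc, since $|u|^2=\lambda a/z$.

The solutions of $\psi(\cdot)=\psi(z)$ are exactly $z,u,\bar u$. So $\psi$ is real on $\partial\Omega$ and omits the interval $\psi(Z)$ on $\Omega$. Also $\psi'(z)=-|z-u|^2/z$. The maximum principle gives $\operatorname{Im}\psi<0$ in the upper half of $\Omega$.

Let $\phi$ be analytic in $\Omega$ and real on the real axis, with $\phi(0)=0$. Suppose it is continuous up to the two open arcs and $\phi\psi'$ is bounded near $\partial\Omega$. The residue theorem for $\phi\psi'$ gives

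$$\phi'(0)=\frac1{\pi\lambda a}\int_Z\operatorname{Im}\phi(u)\,|\psi'(z)|\,dz. \tag{20}$$

**The measure.** We use the following facts [9]. If $\xi$ is real and Hölder continuous on $[t_-,t_+]$, then $\frac1\pi\int\frac{\xi(t)\,dt}{w-t}$ extends continuously to the open interval from below, with imaginary part $\xi$. Near $t_\pm$ it equals $\mp\frac{\xi(t_\pm)}\pi\log(w-t_\pm)+O(1)$.

Our $\xi$ is Hölder continuous in $t=\psi(z)$, being the argument of an algebraic function. It is nonnegative, and it vanishes at $t_-$, where $u<0$ and $N=\lambda+f-(1+f)u>0$. Therefore

$$\Gamma(u)=\exp\Big(\frac1\pi\int_Z\frac{\xi\,|\psi'(z)|\,dz}{\psi(u)-\psi(z)}\Big)$$

is analytic in $\Omega$, and $1/\Gamma$ is bounded. Moreover $\Gamma(0)=1$, $\Gamma'(0)=b\eta$, and $N\Gamma>0$ on the upper arc. Define

$$\nu(dz)=\frac{\operatorname{Im}u\;|\psi'(z)|\,dz}{\pi\lambda a\,N\Gamma(u)},\qquad [\phi]=\frac{\operatorname{Im}(N\phi(u))}{\operatorname{Im}u}.$$

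Applying (20) to $1/\Gamma-1$ and to $\phi/\Gamma$ gives

$$\nu(Z)=\eta,\qquad \phi'(0)=\int[\phi]\,d\nu. \tag{21}$$

**Harmonic functions.** Put $\hat p_k=\sum_mp(m,k)(\lambda/z)^m$ and $\phi(u)=\sum_{k\ge1}p(0,k)u^k$. This $\phi$ is admissible in (20). That is clear for $\lambda<1$. For $\lambda=a=1$, the domain meets the unit circle only at $1$, within a sector of half-angle $\pi/3$. There $\phi=O(|1-u|^{-2})$, while $\psi(u)=3+(1-u)^3/u$.

Harmonicity says that, for $k\ge1$,

$$|u|^2\hat p_{k+1}-(u+\bar u)\hat p_k+\hat p_{k-1}=(z-a)p(0,k).$$

Multiply by $u^k$ and sum. The left side telescopes, leaving

$$u\hat p_0-|u|^2\hat p_1=(z-a)\phi(u). \tag{22}$$

If $p(\cdot,0)=0$, then $\phi$ is real on the arc, and (20) gives $p(0,1)=0$. In general, (22) gives

$$(z-a)[\phi]=(z-a-b)\hat p_0+b|u|^2\hat p_1=(z-a)p(0,0)+\sum_m\mathcal Bp(m)(\lambda/z)^m .$$

Together with (21), this proves (5).

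**The moments.** Taking $p\equiv1$ in (5) gives the identity in (6).

For the inequality, take $\phi(u)=u/(\lambda-u)$. Since $N=f(z-a)+b(\lambda-u)$ and $|\lambda-u|^2=\lambda(z-a)(z-1)/z$, we get $[\phi]=1+f/(z-1)$.

If $\lambda\notin\Omega$, then (21) applies. This includes $\lambda\in\partial\Omega$, where $\psi'(\lambda)=0$. If $\lambda\in\Omega$, then $\psi'(\lambda)\le0$, and the additional residue $-\lambda\psi'(\lambda)/\Gamma(\lambda)\ge0$ can only decrease $\int[\phi]\,d\nu$. In all cases,

$$\eta+f\int\frac{d\nu}{z-1}\le\frac1\lambda .$$

Substitute the identity for $\eta$ and multiply by $\lambda/(1-\lambda)$. This yields

$$\lambda J_1+\alpha\int\frac{\lambda z\,d\nu}{(z-a)(z-\lambda)(z-1)}\le1 .$$

The integral is at least $J_2-J_1$, because $z-1\le z-\lambda$. ∎

### 3) Proof of Lemma 5

Put $w=1-a$, $\sigma=\Lambda/3$, $\gamma=b/(1+f)=Ka/(2+Ka)$ and $\gamma_0=K/(K+2)$. Substitute $z=\sigma(1+\zeta)$. Since $\lambda a\le\sigma^3$, the interval $Z$ corresponds to part of $0\le\zeta\le3$. Extend $\xi$ by zero to the rest. Set

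$$t=\sqrt{\frac{3-\zeta}{1+\zeta}},\qquad \omega(d\zeta)=\frac1\pi\Big(\frac{\zeta^3}{1+\zeta}\Big)'d\zeta,\qquad d=2-\frac{2(\lambda+f)}{\sigma(1+f)} .$$

Then

$$\operatorname{Re}N=\tfrac12\sigma(1+f)(\zeta-d),\qquad \operatorname{Im}u\le\tfrac12\sigma\zeta t,\qquad |\psi'|\,dz\le\pi\sigma^2\,\omega(d\zeta).$$

With $S=\gamma^{-1}\int\xi\,d\omega$, it follows that

$$\eta\le\frac{\sigma^2S}{\lambda a(1+f)},\qquad \xi\le\arctan\frac{\gamma t\zeta}{\zeta-d}\quad(\zeta>d). \tag{23}$$

Integration by parts gives $\int\arctan(\gamma t)\,d\omega=\gamma I(\gamma)$. When $\lambda=a=1$, we have $d=0$ and equality throughout, so $\eta=\eta_0(K)$.

Now assume $1.81\le K\le2$ and $y\le0.07$. From $w=\alpha(1+Ka)$ we get

$$w\le0.185,\quad 2.4\alpha\le w\le3\alpha,\quad \tfrac13\le f\le0.405,\quad \sigma\ge0.915,\quad 0.42\le\gamma\le\tfrac12 .$$

The quantity $\sigma d=\frac{2y}{1+f}-\frac23(y+w)$ lies between $\frac34y-\frac23w$ and $\frac56y-\frac23w$. Hence

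$$-0.1\le d\le0.064,\qquad d\le0.92\,\varepsilon-\big(\tfrac23w-\tfrac56\alpha\big), \tag{24}$$

where the last bracket is nonnegative. The substitution $1+\zeta=4\cos^2\vartheta$ gives

$$\int\frac t\zeta\,d\omega=2-m_0,\qquad \int\frac t{\zeta^2}\,d\omega=m_0 .$$

If $d>0$, use $\xi\le\pi$ for $\zeta\le2d$, and $\frac d{\zeta-d}\le\frac d\zeta+\frac{2d^2}{\zeta^2}$ elsewhere. This gives

$$S\le I(\gamma)+(2-m_0)d+2m_0d^2+8d^3/\gamma\le I(\gamma)+1.09\,d .$$

If $d\le0$, bound the arctangent by its tangent line at $\gamma t$, whose slope is at least $\frac47$. Since $\frac d{\zeta-d}\le\frac d\zeta+\frac{d^2}{\zeta^2}$,

$$S\le I(\gamma)+\tfrac47\big((2-m_0)d+m_0d^2\big)\le I(\gamma)+0.42\,d .$$

Also $I(\gamma)\le I(\gamma_0)+m_1(\gamma_0-\gamma)\le I(\gamma_0)+0.063\,w$, and $1.09\le I(\gamma_0)\le1.15$. With (24), these bounds give

$$\log\frac S{I(\gamma_0)}\le0.06\,w+\max\{d,\,0.36\,d\}\le0.92\,\varepsilon+0.3\,\alpha-0.18\,w .$$

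For the other factors in (23), we have

$$\log\frac{\sigma^2}{\lambda a}\le0.38\,y+0.42\,w,\qquad \log\frac{1+f_0}{1+f}\le-\frac{b_0\alpha}{1+f}\le-0.45\,\alpha .$$

The first follows from $2\log\sigma\le-\frac23(y+w)-\frac19w^2$ and convexity, by checking $y=0.07$ and $w=0.185$.

Since $\eta_0(K)=I(\gamma_0)/(1+f_0)$, adding the three bounds gives

$$\log\frac\eta{\eta_0(K)}\le1.3\,\varepsilon+0.23\,\alpha+0.24\,w\le1.3\,\varepsilon+0.95\,\alpha\le0.091 .$$

Finally, $\eta_0(K)\le\frac34m_0<0.861$, and $e^q-1\le1.05\,q$ for $0\le q\le0.091$. Hence $\eta\le\eta_0(K)+1.18\,\varepsilon+0.86\,\alpha$. ∎
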